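# Critical Step Sizes of Stochastic Gradient Descent for Entrywise Matrix Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alecton is a stochastic power iteration that finds the top eigenvector of an $n\times n$ matrix from randomly sampled entries. Its known guarantees limit the step size by the variance of the samples. We show that the variance marks only the first of two transitions. Past the first critical step size, the iterate is asymptotically orthogonal to the eigenvector. Averaging a bounded number of iterates and clipping the result still recovers the eigenvector, to any fixed accuracy, in $O(n\log n)$ steps. This works up to a second critical step size, for which we give an exact formula in fractional moments of the entries. Beyond it every such readout fails, even from a start at the solution. For a flat rank-one matrix with eigenvalue 1 and vanishing noise, the two step sizes are $2/n$ and $e/n$. The recovery guarantee also covers infinite-variance noise and power-law eigenvectors.

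## 1 Introduction

We consider the problem
$$\text{minimize }\ \|A-yy^T\|_F^2\quad\text{subject to }\ y\in\mathbb R^n,$$
where the symmetric matrix $A$ is observed one entry at a time. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, and we want the direction of the solution, the top unit eigenvector $u$.

A sample consists of a uniform pair $(i,j)$ and a value $\xi$ distributed as $\xi_{ij}$. Here $\mathbf E\xi_{ij}=nA_{ij}$, and $\xi_{ij}$ and $\xi_{ji}$ have the same law. Thus $\tilde A=n\xi e_ie_j^T$ has mean $A$. The Alecton algorithm of De Sa, Olukotun and Ré [1] starts from a random unit vector and repeats $y_{k+1}=(I+\eta\tilde A_k)y_k$ with independent samples. With step size $\eta=\theta/n$, this is
$$y(i)\leftarrow y(i)+\theta\,\xi\,y(j).\tag{1}$$

The analysis in [1] proves convergence when the step size is small relative to a variance. We ask what happens when it is not. The angle between $y_k$ and $u$ does become a right angle at a step size set by the variance. However, (1) changes one coordinate at a time, so a few very large coordinates could spoil the angle while the others still describe $u$. We show that this happens, and we find the step size at which it stops. Our contributions are as follows.

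- We give exact formulas for two critical values $\theta_2\le\theta_c$, for matrices of any rank with bounded, noisy entries. We compute the limiting angle below $\theta_2$ and show that it is a right angle between $\theta_2$ and $\theta_c$.
- We show that $\theta_c$ separates accurate recovery from failure. Below it, a clipped average of iterates has correlation arbitrarily close to 1 with $u$. Above it, every odd monotone readout of every linear combination of these iterates has vanishing correlation.
- We prove recovery in $O(n\log n)$ steps without a variance bound and without changing the update. This applies to noise with infinite variance, and to coherent matrices for which variance-based bounds are polynomially larger.

### 1.1 Related Work

Iteration (1) is a case of Oja's algorithm [2]. The rates in [1] were improved by Jain et al. [3] and by Huang, Niles-Weed and Ward [4]. Recently Gu et al. [5] obtained near-optimal gap-free rates from a second moment alone. All of these bounds are proportional to a variance parameter. We borrow from [3] the idea of handling the random start through the transposed product of the updates.

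Exact step size thresholds are known for dense samples. Wang, Eldar and Lu [6] treat subspace tracking, and Dey [7] treats the Gaussian spiked model from a random start. Each finds one threshold, determined by second moments, which corresponds to our $\theta_2$. Bordenave, Coste and Nadakuditi [8] compute eigenvector correlations for a sparsely observed matrix offline. Their formula is a series in the same matrix of second moments as our (3). Heavy tails caused by large SGD steps are studied in [9] for linear regression.

The fractional moment criterion behind $\theta_c$ is classical on trees. It goes back to Kahane and Peyrière [10]. Derrida, Evans and Speer [11] treat complex weights, and Cook and Derrida [12] connect such trees to products of sparse matrices. Fixed points of the associated recursions are classified in [13], and their mean-field dynamics are studied in [14, 15]. Our problem needs two further things: control of the finite system from a random start, for times far beyond the range of the tree approximation, and a failure bound that is uniform over all states of the algorithm. To our knowledge, the second transition has not been identified before for stochastic power iteration.

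## 2 Algorithmic Derivation

We call $n$ steps a *sweep*. Unrolling (1) writes each coordinate as a weighted sum of earlier coordinates, where each weight is a product of factors $\theta\xi$. For $s\ge0$, define
$$(K_s)_{ij}=\tfrac1n\,\mathbf E|\xi_{ij}|^s,\qquad \rho_s=\text{the spectral radius of }K_s,$$
with $\rho_s=\infty$ if an entry is infinite. We use the convention $|0|^0=0$.

The expected sum of the $s$-th powers of the absolute weights grows at rate $\theta^s\rho_s$ per sweep. The signal grows at rate $\theta\lambda_1$. This suggests that the signal survives in $\ell_s$ when $\theta^s\rho_s<s\theta\lambda_1$, so we define
$$\theta_s=\Big(\frac{s\lambda_1}{\rho_s}\Big)^{1/(s-1)},\qquad \theta_c=\sup_{1<s\le2}\theta_s.\tag{2}$$

To make use of an exponent $s<2$, we normalize in $\ell_1$ and limit the influence of large coordinates. Let $\operatorname{clip}_M(y)$ project each coordinate of $y$ onto $[-q,q]$, where $q=M\|y\|_1/n$.

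> **Algorithm 1: Alecton with a clipped readout**
>
> **Require:** $\theta>0$, integers $k$ and $J$, and $M>0$.
> 1. Choose $y_0$ uniformly on the unit sphere.
> 2. Run (1) for $k+(J-1)n$ steps.
> 3. Return $\operatorname{clip}_M\big(\sum_{a=0}^{J-1}y_{k+an}/\|y_{k+an}\|_1\big)$.

**Analysis.** When $\theta>\theta_2$, a potential based on the Euclidean angle, such as the one in [1], cannot detect progress. A direct use of $\ell_s$ martingale inequalities loses a constant factor in $\rho_s$, and so misses the threshold. We will arrange to pay that constant only once per long block of steps.

## 3 Convergence Analysis

We fix $\theta$ and let $n\to\infty$. "With high probability" (whp) means with probability tending to 1.

**Definition 1.** The *correlation* of $y$ is $\operatorname{cor}(y)=|u^Ty|/\|y\|_2$, with $\operatorname{cor}(0)=0$.

**Condition 1 (Spectrum).** The numbers $\lambda_1$, $\lambda_2$ and $\rho_s$ for $0\le s\le 2$ converge, possibly to $\infty$ in the case of $\rho_s$. In the limit, $\lambda_1>\max(\lambda_2,0)$.

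Thresholds and rates always refer to these limits.

**Condition 2 (Envelope, with exponent $s\in(1,2]$).** There are numbers $h_i\ge1$ and constants $r>s$ and $L$ such that
$$\mathbf E|\xi_{ij}|^s\le(h_ih_j)^s,\qquad \frac1n\sum_ih_i^{2r}\le L.$$

**Condition 3 (Bounded Noisy Entries).** We have $n|A_{ij}|\le L$ and $\xi_{ij}=nA_{ij}+\zeta$. The noise $\zeta$ has a fixed law with mean zero. Its density is bounded, and is bounded away from zero on $[-L-1,L+1]$. For some $\kappa\in(1,\infty]$, the moment $\mathbf E|\zeta|^s$ of order $s\ge0$ is finite exactly when $s<\kappa$.

Condition 3 implies Condition 2, with constant $h_i$, for every exponent below $\kappa$. Our first theorem gives recovery.

**Theorem 1.** *Assume Conditions 1 and 2, and let $\theta<\theta_s$. Put $\Delta_s=\lambda_1-\max(\lambda_2,\theta^{s-1}\rho_s/s)$, which is positive. Fix $0<\gamma<1-1/s$, and let*
$$\frac{n\log n}{\theta\Delta_s}\le k\le n^{1+\gamma}.$$

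*(a) There are constants $M,c>0$ such that $\operatorname{cor}(\operatorname{clip}_M y_k)\ge c$ whp.*

*(b) For every $\epsilon>0$ there are constants $J,M$ such that, for large $n$, the output of Algorithm 1 has correlation at least $1-\epsilon$ with probability at least $1-\epsilon$.*

*Under Condition 3, the upper limit on $k$ can be dropped.*

Our second theorem shows that both thresholds are exact. We write $\circ$ for the entrywise product.

**Theorem 2.** *Assume Conditions 1 and 3. In parts 1 and 2, the start is random and $k\ge Cn\log n$ for a sufficiently large constant $C$.*

1. *If $\theta<\theta_2$, then $\operatorname{cor}(y_k)^2-1/V\to0$ in probability, where*
$$V=\mathbf 1^T\Big(I-\frac{\theta}{2\lambda_1}K_2\Big)^{-1}(u\circ u).\tag{3}$$
2. *If $\theta_2\le\theta<\theta_c$, then $\operatorname{cor}(y_k)\to0$ in probability, although both conclusions of Theorem 1 hold.*
3. *If $\theta>\theta_c$, then for any start independent of the samples, any $k$ with $k/n\to\infty$, and any fixed $J$,*
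$$\sup_{\mathbf c\in\mathbb R^J}\ \sup_f\ \operatorname{cor}\Big(f\Big(\sum_{a=0}^{J-1}c_a\,y_{k+an}\Big)\Big)\to0\quad\text{in probability}.$$
*Here $f$ ranges over the odd nondecreasing functions, applied to each coordinate.*

Part 3 covers the iterate, its signs, and Algorithm 1. The coefficients and the function may be chosen with knowledge of $u$ and of the whole run.

### 3.1 Branching Technique

Full proofs are in Appendices B and C. For recovery, we show that over a long block of steps, vectors orthogonal to $u$ grow more slowly in $\ell_s$ than the signal does. The signal cannot outgrow the whole iterate, so the two become comparable within $O(\log n)$ sweeps. From then on, the iterate is close to a multiple of $Bu$, where $B$ is the product of the most recent updates. The mean of $Bu$ is parallel to $u$, which is why averaging works.

For failure, we approximate the recent history of a coordinate by a branching process. The noise lets us mark some samples as *fresh*, meaning that their values are symmetric and independent of their indices. Above $\theta_c$, the terms that avoid fresh samples are negligible compared with the spread of the coordinate, whatever the earlier state was. Reversing the signs of fresh samples then shows that the coordinate is nearly symmetric in law.

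## 4 Application Examples

### 4.1 Rank-One Matrices

Let $A=\lambda uu^T$ with noiseless entries. Then $\rho_s=n^{s-1}\lambda^s\sum_i|u(i)|^{2s}$, and so, before passing to the limit,
$$\theta_s=\frac{s^{1/(s-1)}e^{H_s}}{n\lambda},\qquad H_s=\frac1{1-s}\log\sum_i|u(i)|^{2s}.$$
The quantity $H_s$ is the Rényi entropy of $u\circ u$. Both factors in the numerator are nonincreasing in $s$. Letting $s\downarrow1$ gives
$$\theta_2=\frac{2e^{H_2}}{n\lambda},\qquad\theta_c=\frac{e^{1+H_1}}{n\lambda},$$
where $H_1$ is the Shannon entropy. In particular $\theta_c\ge(e/2)\theta_2$.

For a flat vector, $|u(i)|=n^{-1/2}$, and $\lambda=1$, these values are $2$ and $e$. Adding Gaussian noise lowers each $\theta_s$, by Jensen's inequality, and the change vanishes with the noise level. So the two thresholds of Theorem 2 tend to $2$ and $e$ as the noise vanishes.

### 4.2 Power-Law Eigenvectors

Let $A=uu^T$ with noiseless entries and $|u(i)|\propto i^{-\nu}$, where $0<\nu<1/2$. Condition 2 holds with $h_i=\max(1,\sqrt n|u(i)|)$ for exponents $s<1/(2\nu)$, and
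$$\rho_s\to\frac{(1-2\nu)^s}{1-2\nu s}.$$
Theorem 1 therefore gives recovery in $O(n\log n)$ steps. By comparison,
$$\|\mathbf E\tilde A^T\tilde A\|=n^2\max_iu(i)^2\asymp n^{1+2\nu},$$
so the guarantees in [1, 3, 5], which concern the unclipped iterate, require $\Omega(n^{1+2\nu})$ steps.

### 4.3 Heavy-Tailed Noise

Suppose Condition 3 holds with $\kappa\le2$, as for Student noise with $\kappa\in(1,2]$ degrees of freedom. Then $\theta_2=0<\theta_c$. For every $\theta<\theta_c$, the iterate is asymptotically orthogonal to $u$, and Algorithm 1 recovers $u$.

### 4.4 Discussion

Our results are asymptotic and concern a rank-one iterate. We do not treat $\theta=\theta_c$. Part 3 of Theorem 2 rules out a class of readouts, and is not an information-theoretic bound for arbitrary functions of $y_k$. The comparisons above concern the unmodified update. Truncating the samples before using them is another way to handle large values, and it defines a different iteration.

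## 5 Conclusion

Under entrywise sampling, the variance determines when the Alecton iterate loses its angle to the top eigenvector. Fractional moments determine when the eigenvector can no longer be read from its coordinates by averaging and clipping. Between the two step sizes, a run that has failed by the usual measure still yields an accurate answer after $O(n)$ further steps.

## A Negative Results

**Part 3 of Theorem 2 needs noise.** Let $A=\mathbf 1\mathbf 1^T/n$ with noiseless entries, and start at $u$. The iterate stays positive, so its sign vector is parallel to $u$ for every $\theta$.

**The thresholds can coincide.** Take $A=uu^T$ with flat $u$ and Gaussian noise, so that $\rho_s=\mathbf E|1+\zeta|^s$. Let $X=\theta_2(1+\zeta)$. The function $\mathbf E|X|^s-s\theta_2$ is convex in $s$ and vanishes at $s=2$. Hence $\theta_c>\theta_2$ exactly when its derivative there is positive, that is, when $\mathbf E[X^2\log X^2]>\mathbf EX^2$. This holds for small noise and fails for large noise.

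## B Proofs of Main Results

### B.1 Definitions

Constants $C,c$ do not depend on $n$. They do not depend on the block length $T$ unless written $C_T$. Block lengths are integers, and are held fixed in $o(1)$ terms.

Write $x=\sqrt n\,u$, $m=\theta\lambda_1$ and $\phi(s)=\theta^s\rho_s$. Let $B_k$ be a product of $k$ independent updates. Define $\Gamma_k$ by $(I+\eta A)^kx=\Gamma_kx$, so that $\Gamma_{Tn}\to e^{mT}$. Put
$$\alpha(y)=\frac{x^Ty}n,\qquad|y|_1=\frac{\|y\|_1}n,\qquad N_p(y)=\Big(\frac1n\sum_ih_i^p|y(i)|^p\Big)^{1/p},\qquad N=N_s.$$
Condition 2 gives $|A_{ij}|\le h_ih_j/n$. The eigenvalue equation and Cauchy–Schwarz then give $|x(i)|\le Ch_i$. By Hölder's inequality,
$$N(x)\le C,\qquad|\alpha(y)|\le CN(y),\qquad|x|_1\ge c.$$

**Definition 2 (History).** The *history* of coordinate $i$ over $Tn$ steps starts from a root with label $i$ and weight 1. We read the samples from last to first. On reading $(a,b,\xi)$, each existing vertex $v$ with label $a$ and weight $w_v$ gets a child with label $b$ and weight $\theta\xi w_v$. We record the order of the births and the sweep of each one.

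If $j_v$ is the label of $v$, then $(B_{Tn}z)(i)=\sum_vw_vz(j_v)$.

**Definition 3 (Tree).** The *tree* starts from a root with a uniform label $j_0$ and weight 1. During $[0,T]$, every vertex gives birth at rate 1. A child of $v$ has a uniform label $b$ and weight $\theta\xi w_v$, where $\xi$ is a new copy of $\xi_{j_vb}$. We record the same data, with unit time intervals as sweeps.

We use four published results.

- **von Bahr–Esseen [16].** Martingale differences satisfy $\mathbf E|\sum X_l|^s\le2\sum\mathbf E|X_l|^s$ for $1\le s\le2$.
- **Esseen [17].** Every real random variable satisfies $\sup_q\mathbf P(|Y-q|\le1)\le C\int_{-1}^1|\mathbf Ee^{\mathrm itY}|\,dt$.
- **Biggins [18].** Consider a branching random walk with positions $X_v$. Suppose $\Lambda(s)=\log\mathbf E\sum e^{sX_v}$, summed over the first generation, is finite at $0$ and at some $s>0$. If $\beta=\inf_{s\ge0}(\Lambda(s)-sa)>0$, then almost surely on survival, generation $p$ has $e^{(\beta+o(1))p}$ particles with $X_v\ge ap$, as $p\to\infty$.
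- **Vapnik–Chervonenkis [19].** For $R$ independent copies of $(g,\mathbf v)\in[-1,1]\times\mathbb R^d$, the averages of $g\mathbf 1\{\mathbf v\in H\}$ converge in $L^1$ as $R\to\infty$, uniformly over open and closed half-spaces $H$. The rate depends only on $d$.

### B.2 Preliminaries

The following lemmas are proved in Appendix C. Lemmas 2–4 assume Conditions 1 and 2.

**Lemma 1 (Tree Limit).** *Fix $T$.*

*(a) For fixed $R$, the histories of $R$ independent uniform coordinates are within total variation $o(1)$ of $R$ independent trees.*

*(b) If $f_i$ is a function of the history of $i$ and $\frac1n\sum_i\mathbf E|f_i|^p\le C_T$ for some $p>1$, then $\frac1n\sum_i(f_i-\mathbf Ef_i)\to0$ in $L^1$.*

*(c) Let $\mathbf v_i\in\mathbb R^d$ be a function of the history of $i$, let $\mathbf v$ be the same function of the tree, and let $\|g\|_\infty\le1$. Uniformly in the function and in $g$,*
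$$\mathbf E\sup_H\Big|\frac1n\sum_ig(i)\mathbf 1\{\mathbf v_i\in H\}-\mathbf E\big[g(j_0)\mathbf 1\{\mathbf v\in H\}\big]\Big|\to0.$$

**Lemma 2 (Mean Dynamics).**

*(a) For $k\le Tn$, the $(i,j)$ entry of $(I+\eta A)^k-I$ is at most $C_Th_ih_j/n$ in absolute value.*

*(b) If $u^Tz=0$ and $\beta>\max(\theta\lambda_2,0)$, then $N((I+\eta A)^kz)\le Ce^{\beta k/n}N(z)$ for large $n$.*

*(c) If $K$ is symmetric, $0\le K_{ij}\le a_ia_j/n$ with $a_i\ge0$, and $\frac1n\sum a_i^2\le C$, then $\sum_ia_i(e^{tK})_{ij}\le C(1+t)^2e^{t\|K\|}a_j$.*

**Lemma 3 (Short Times).** *For all $z$ and $k$, $\mathbf EN(B_kz)^s\le e^{Ck/n}N(z)^s$. This also holds for $s>2$ when the inequalities of Condition 2 do. For $s\le2$ and $k\le Tn$,*
$$\mathbf E|\alpha(B_kz)/\Gamma_k-\alpha(z)|^s\le C_Tn^{1-s}N(z)^s.$$

**Lemma 4 (One Column).** *Uniformly in $j$,*
$$\mathbf EN(B_{Tn}e_j)^s\le\big(C(1+T)^2e^{T\phi(s)}+o(1)\big)h_j^s/n.$$

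**Lemma 5 (No Cancellation).** *Assume Condition 3, and let $k_0=2n\lceil\log^2n\rceil+1$. Uniformly in $v$ and $z$, whp $|v^TB_{k_0}z|\ge e^{-\log^6n}\|v\|_\infty\|z\|_\infty$.*

### B.3 Main Proofs

We proceed in four steps.

- We bound fractional moments at the exact rate (Lemma 6).
- We describe the iterate below $\theta_c$ (Lemma 7), and deduce Theorem 1 and the first two parts of Theorem 2.
- We bound the spread of a coordinate from below (Lemma 8).
- We show that the iterate is nearly symmetric above $\theta_c$ (Lemma 9), and deduce the last part of Theorem 2.

**Lemma 6 (Fractional Moment Bound).** *Assume Conditions 1 and 2, and let $\beta>\phi(s)/s$. Suppose that either $z=x$ and $\beta\ge m$, or $u^Tz=0$ and $\beta>\theta\lambda_2$. There is a constant $C$ such that, for each $T$ and all large $n$,*
$$\mathbf EN(B_kz)^s\le Ce^{s\beta k/n}N(z)^s\qquad(k\le Tn).$$
*Only an upper bound on $\limsup\rho_s$ is used.*

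*Proof.* Normalize $N(z)=1$. Let $y_k=B_kz$, $F_k=\mathbf EN(y_k)^s$, $P=I+\eta A$ and $D_l=\eta(\tilde A_l-A)y_l$. In both cases $N(P^kz)\le Ce^{\beta k/n}$ for $k\le Tn$ and large $n$.

Fix an integer $T_0$, and let $B$ be the product of the $T_0n$ updates after time $k$. Then
$$y_{k+T_0n}=BP^kz+\sum_{l<k}BP^{k-1-l}D_l.$$
Given $B$, each coordinate of the sum is a sum of martingale differences.

Write $P'=P^{k-1-l}$. By Lemma 2(a), $N((P'-I)e_a)^s\le C_Th_a^sn^{-s}=o(1)h_a^s/n$. So Lemmas 3 and 4 give, for large $n$,
$$\mathbf EN(BP'e_a)^s\le Qh_a^s/n,\qquad Q=C(1+T_0)^2e^{T_0\phi(s)}.$$
Centering costs at most a factor $2^s$, and therefore
$$\mathbf EN(BP'D_l)^s\le\frac{(2\theta)^s}{n^2}\sum_{a,b}h_a^sh_b^s\,\mathbf E|y_l(b)|^s\,\frac{Qh_a^s}n\le\frac{CQ}nF_l.$$
The von Bahr–Esseen inequality and Lemma 3 now yield
$$F_{k+T_0n}\le C_{T_0}e^{s\beta k/n}+\frac{CQ}n\sum_{l<k}F_l.$$
Since $s\beta>\phi(s)$, we can choose $T_0$, independently of $T$, so that $CQ/(s\beta)\le\frac12e^{s\beta T_0}$. We also have $\frac1n\sum_{l<k}e^{s\beta l/n}\le e^{s\beta k/n}/(s\beta)$. The claim follows by induction, with Lemma 3 covering $k\le T_0n$. ∎

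Let $\hat y_k=y_k/\alpha(y_k)$. Let $W_k^T=Bx/\Gamma_{Tn}$, where $B$ is the product of the last $Tn$ updates before time $k$. The superscript on $W$ is the block length. We have $\mathbf EW_k^T=x$. When $\theta<\theta_s$, Lemma 6 gives $\mathbf EN(W_k^T)^s\le C$ for large $n$.

**Lemma 7 (Shape of the Iterate).** *Under the assumptions of Theorem 1, $N(\hat y_k)$ is bounded in probability, and for every $\epsilon>0$,*
$$\lim_{T\to\infty}\limsup_{n\to\infty}\mathbf P\big(N(\hat y_k-W_k^T)>\epsilon\big)=0.$$
*Both statements are uniform over $n\log n/(\theta\Delta_s)\le k\le2n^{1+\gamma}$. Under Condition 3 no upper limit is needed.*

*Proof.* Let $d=\theta\Delta_s$. Split a vector $z$ into $\alpha(z)x$ and a part orthogonal to $u$, and apply Lemma 6 to the two parts with $\beta=m$ and $\beta=m-0.9d$. This gives
$$\big\|N(B_{Tn}z)/\Gamma_{Tn}\big\|_{L^s}\le C_1e^{-0.9dT}N(z)+C_1|\alpha(z)|.$$
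Fix $T$ so large that $q=2C_1e^{-0.9dT}\le\min(\frac12,e^{-0.8dT})$. Let $\mathcal N_b$ and $\alpha_b$ be the values of $N$ and $\alpha$ at $y_{bTn}/\Gamma_{bTn}$. Conditionally on the past,
$$\|\mathcal N_{b+1}\|_{L^s}\le\tfrac q2\mathcal N_b+C_1|\alpha_b|,\qquad\|\alpha_{b+1}-\alpha_b\|_{L^s}\le C_Tn^{1/s-1}\mathcal N_b.\tag{4}$$

*Stability.* Suppose that $\alpha_0=1$ and $\mathcal N_0\le R$. By (4) and induction, for large $n$ and $b\le2n^\gamma$,
$$\|\mathcal N_b\|_{L^s}\le\max(R,4C_1),\qquad\|\alpha_b-1\|_{L^s}=O(bn^{1/s-1})=o(1).\tag{5}$$

*Arrival.* Let $\tau$ be the first $b$ with $\mathcal N_b\le(2C_1/q)|\alpha_b|$. By (4),
$$\mathbf E[\mathcal N_b^s;\tau>b]\le q^{sb}\,\mathbf E\mathcal N_0^s.\tag{6}$$
Write $\alpha_b=v^Ty_0$, where $v=(B_{bTn})^Tx/(n\Gamma_{bTn})$ is independent of $y_0$. Applying (5) to the start $x$ shows that $v^Tx\to1$ in probability. Hence $\|v\|_2\ge\frac12n^{-1/2}$ whp.

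By scale invariance we may take $y_0$ standard Gaussian. Then $\mathbf E\mathcal N_0^s\le C$, and $C\mathcal N_b\ge|\alpha_b|\ge n^{-0.55}$ whp. For $b=\lfloor3\log n/(4dT)\rfloor$ we have $q^b=O(n^{-0.6})$. So (6) shows that whp $\tau\le b$, with a nonzero iterate at that time.

Apply (5) from $\tau$ onward, and use Lemma 3 for the last incomplete block. This shows that $N(\hat y_k)$ is bounded in probability, uniformly for $3n\log n/(4d)\le k\le2n^{1+\gamma}$.

*Later times.* Assume Condition 3, and start from any $z$ with $\|z\|_\infty=1$. Run $k_0$ steps and reset the clock. Now $\mathbf E\mathcal N_0^s\le e^{C\log^2n}$ by Lemma 3, and $|\alpha_b|\ge e^{-2\log^6n}$ whp by Lemma 5. The same argument works with $b=\lceil\log^7n\rceil$. So $N(\hat y_k)$ is bounded in probability at $k=n\lceil\log^8n\rceil$, uniformly over nonzero starts. The updates are almost surely invertible, so the Markov property extends this to every later time.

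*Approximation.* Now let $T$ be arbitrary and put $z=\hat y_{k-Tn}$. We have
$$Bz/\Gamma_{Tn}=W_k^T+B(z-x)/\Gamma_{Tn}.$$
Given $z$, the $N$-norm of the last term is at most $Ce^{-0.9dT}N(z)$ in $L^s$, by Lemma 6. Also $\alpha(Bz)/\Gamma_{Tn}\to1$ in probability, by Lemma 3. Since $\hat y_k=Bz/\alpha(Bz)$, the claim follows. ∎

*Proof of Theorem 1(a).* Fix $p\in(1,s)$. By Lemma 1(b), $N_p(W_k^T)^p$ concentrates at its mean, which is bounded independently of $T$. Since $N_p\le N$, Lemma 7 gives a constant $C_0$ with $N_p(\hat y_k)\le C_0$ whp.

Clipping changes at most $n/M$ coordinates. By Hölder's inequality and $|x(i)|\le Ch_i$, it changes $\alpha(\hat y_k)=1$ by at most $CC_0M^{1/p-1}$. This is at most $\frac12$ for large $M$. The clipped coordinates are bounded by $MC_0$, so the correlation is at least $1/(2MC_0)$. ∎

*Proof of Theorem 1(b).* Let $\mu=\mathbf E|W_k^T|_1$, so that $c\le\mu\le C$. By Lemma 1(b), $|W_k^T|_1-\mu\to0$ in $L^1$. With Lemma 7, this gives
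$$\limsup_n\ \mathbf E\,\Big|\frac{\mu\,\hat y_{k+an}}{|\hat y_{k+an}|_1}-W^T_{k+an}\Big|_1\le\varepsilon_T$$
for every fixed $a$, where $\varepsilon_T\to0$ does not depend on $a$.

Take $J$ to be a multiple of $T$. The vectors $W^T_{k+an}$ with $a$ in one residue class modulo $T$ are independent with mean $x$. By the von Bahr–Esseen inequality,
$$\mathbf E\,\Big|\frac1J\sum_{a<J}W^T_{k+an}-x\Big|_1\le C(T/J)^{1-1/s}.$$
By Lemmas 3 and 7, whp all the numbers $\alpha(y_{k+an})$ with $a<J$ have the same sign. So, given $\epsilon'>0$, we can choose $T$ and then $J$ such that some multiple $\bar y$ of the sum in Algorithm 1 satisfies $|\bar y-x|_1\le\epsilon'$ with probability at least $1-\epsilon$.

For small $\epsilon'$, the clipping level of $\bar y$ lies in $[cM,2M]$. Comparing with $x$ clipped at the same level gives
$$\tfrac1n\|\operatorname{clip}_M\bar y-x\|_2^2\le8M\epsilon'+CM^{2-2r}.$$
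We choose $M$ large and then $\epsilon'$ small. ∎

From here on we assume Condition 3 and take $h_i$ constant. For $s\in[0,2]$ with $s<\kappa$, all entries of $nK_s$ are within constant factors of $1+\mathbf E|\zeta|^s$, uniformly in $s$. So the coordinates of the Perron vector of $K_s$ have bounded ratios. The entries of $nK_s$ are also equicontinuous in $s$ on compact subsets of $[0,\kappa)$, and they diverge as $s$ increases to a finite $\kappa$. Thus $\phi:[0,2]\to(0,\infty]$ is continuous, with $\phi(0)=1$.

*Proof of Theorem 2, parts 1 and 2.* We have $\operatorname{cor}(y_k)^{-2}=\frac1n\|\hat y_k\|_2^2$.

First suppose that $\kappa>2$, and let $v_l(i)=\mathbf E[(B_lx)(i)^2]$. Orthogonality of martingale differences, with Lemmas 2(a) and 3, gives
$$v_l=\Gamma_l^2\,(x\circ x)+\frac{\theta^2}n\sum_{l'<l}K_2v_{l'}+O_T(1/n)\qquad(l\le Tn)$$
in each coordinate. Iterating this equation and passing from sums to integrals yields
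$$\frac1n\mathbf E\|W_k^T\|_2^2=\sum_{d\ge0}\mathbf P\big(\mathrm{Poisson}(2mT)\ge d\big)\Big(\frac\theta{2\lambda_1}\Big)^d\mathbf 1^TK_2^d(u\circ u)+o(1).\tag{7}$$
The bound on the Perron vector shows that $\mathbf 1^TK_2^d(u\circ u)$ is within constant factors of $\|K_2\|^d$. So, as $T\to\infty$, (7) approaches $V$ if $\theta<\theta_2$ and diverges if $\theta\ge\theta_2$.

Lemma 3 bounds a moment of $W_k^T$ of order greater than 2. Hence $\frac1n\|W_k^T\|_2^2$ concentrates, by Lemma 1(b). Lemma 7 with $s=2$ now proves part 1.

For part 2, choose $s$ with $\theta<\theta_s$. Let $G_M(t)=t^2$ for $|t|\le M$, and $G_M(t)=2M|t|-M^2$ otherwise. For any $R$, there are $T_0$ and $M$ such that
$$\frac1n\sum_i\mathbf E\,G_M\big(W_k^{T_0}(i)\big)\ge R\quad\text{for large }n.\tag{8}$$
When $\kappa>2$, this follows from (7) and the higher moment bound. When $\kappa\le2$, take $T_0=1$. With probability bounded below, the history has exactly one non-root vertex, and its label satisfies $|x(j)|\ge\frac12$. On that event $|W_k^1(i)|\ge c|\zeta|-C$, and $\mathbf E\zeta^2=\infty$ gives (8).

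For $T\ge T_0$, the conditional mean of $W_k^T$ given the last $T_0n$ samples is $W_k^{T_0}$. Since $G_M$ is convex, (8) holds for $W_k^T$ too. Since $G_M$ is Lipschitz and $G_M(t)\le t^2$, Lemmas 1(b) and 7 give $\frac1n\|\hat y_k\|_2^2\ge R-1$ whp. As $R$ was arbitrary, part 2 follows. ∎

For part 3 we use a Doeblin splitting. By Condition 3, there is $\delta>0$ such that each $\xi_{ij}$ can be generated as follows. With probability $\delta$ it is *fresh* and uniform on $[-1,1]$, and otherwise it is drawn from a residual law. For the tree at time $T$ and a vector $z$, put $Y=\sum_vw_vz(j_v)$. Define
$$\chi(b)=\inf_{0\le s\le2}(\phi(s)+sb),\qquad\Psi_T(\pm e^{bT})=e^{T\chi(b)},\qquad\Psi_T(0)=0.$$
The function $\chi$ is continuous and nondecreasing, with limits $-\infty$ and $1$.

It suffices to prove part 3 along some subsequence of any given subsequence. The next proof chooses it, independently of $\epsilon$.

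**Lemma 8 (Spread).** *For each $\epsilon\in(0,1)$ there are arbitrarily large $T$ such that, for large $n$ along the subsequence, every $z$ with $\frac1n\sum_j\Psi_T(z(j))=e^{\epsilon T}$ satisfies*
$$\mathbf E\sup_q\mathbf P\big(|Y-q|\le1\mid j_0\big)\le\epsilon.$$

*Proof.* *An embedded walk.* Fix an integer $T_1\ge2$. The *offspring* of the root are the vertices born through a fresh sample during $(T_1-1,T_1]$ to a vertex present at time $T_1-1$. At time $T_1$, treat each of them as a new root, ignoring its earlier children, and repeat. The offspring labels are uniform and independent of the offspring weights. So the numbers $\log|w_v|$ form a branching random walk with a single type. For $s\le2$ with $s<\kappa$, its first generation satisfies
$$\mathbf E\sum|w_v|^s=\frac{\delta\theta^s}{s+1}\cdot\frac1n\mathbf 1^Te^{(T_1-1)\theta^sK_s}\mathbf 1\ge c\,e^{(T_1-1)\theta^s\|K_s\|},\tag{9}$$
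by the bound on the Perron vector.

The law of the number of offspring does not depend on $n$. This number tends to infinity in probability as $T_1\to\infty$, so the extinction probability tends to zero.

The first-generation positions are tight. By a diagonal argument, choose a subsequence along which they converge in law for every $T_1$. In the limiting walk, let $\psi(s)=T_1^{-1}\log\mathbf E\sum|w_v|^s$. Bounding each sample by $L+|\zeta|$ gives uniform integrability in (9). Therefore
$$\psi(s)\ge(1-1/T_1)\phi(s)-C/T_1\qquad(0\le s\le2).\tag{10}$$
If $\kappa\le s\le2$, both sides are infinite, as is seen by letting the exponent increase to $\kappa$.

*Counting weights.* Suppose that $\beta=\inf_{0\le s\le2}(\psi(s)+sb)>0$, and let $t=pT_1$. We claim that, on survival, generation $p$ of the limiting walk satisfies
$$\sum_v\min(1,w_v^2e^{2bt})\ge e^{(\beta-o(1))t}\qquad(p\to\infty).\tag{11}$$
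If the infimum over all $s\ge0$ is also $\beta$, this is Biggins' theorem for the weights with $|w_v|\ge e^{-bt}$. Otherwise $\psi$ is finite beyond 2, and $a=\psi'(2)<-b$ by convexity. Then $\inf_{s\ge0}(\psi(s)-sa)=\psi(2)-2a>0$, so $e^{(\psi(2)-2a+o(1))t}$ weights have $|w_v|\ge e^{at}$. Each contributes at least $e^{2(a+b)t}$. Since $\psi(2)+2b\ge\beta$, this proves (11).

For each integer $l\ge4$, let $b_l$ be the least $b$ with $\chi(b)\ge l\epsilon/8$, if there is one. There are finitely many such $b_l$. By (10), we can choose $T_1$ so that the value of $\beta$ at each $b_l$ is at least $\chi(b_l)-\epsilon/16$, and so that extinction has probability below $\epsilon/3$.

Take $T=pT_1+1$ with $p$ large, and then $n$ large. By (11) and convergence in law, with probability at least $1-\epsilon/2$, the vertices present at time $T-1$ satisfy
$$\sum_v\min(1,w_v^2e^{2b_lT})>e^{(\chi(b_l)-\epsilon/8)T}\quad\text{for every }l.$$
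By monotonicity, $\sum_v\min(1,w_v^2a^2)\ge e^{-\epsilon T/4}\Psi_T(a)$ whenever $\Psi_T(a)\ge e^{\epsilon T/2}$. Averaging over the coordinates of $z$ gives
$$S:=\frac1n\sum_j\sum_v\min\big(1,w_v^2z(j)^2\big)\ge e^{-\epsilon T/4}\big(e^{\epsilon T}-e^{\epsilon T/2}\big).$$

*The last unit of time.* Condition on the tree at time $T-1$. Each vertex $v$ then gets a Poisson number of fresh children that remain childless, with mean $\delta(1-1/e)$. These are independent of the rest of the tree. Each contributes $\theta w_vUz(j)$ to $Y$, with $U$ uniform on $[-1,1]$ and $j$ uniform.

Since $1-\sin(a)/a\ge c\min(1,a^2)$, the conditional characteristic function of $Y$ has modulus at most $e^{-ct^2S}$ for $|t|\le1$. Esseen's inequality bounds the conditional probability of $|Y-q|\le1$ by $CS^{-1/2}$, for every $q$. On the event above, this is below $\epsilon/2$ for large $T$. ∎

For vectors $g$ and $y$, define
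$$\operatorname{asym}_g(y)=\sup_H\Big|\frac1n\sum_ig(i)\big(\mathbf 1\{y(i)\in H\}-\mathbf 1\{-y(i)\in H\}\big)\Big|,$$
where $H$ ranges over half-lines.

**Lemma 9 (Symmetry).** *If $\theta>\theta_c$ and $k/n\to\infty$, then $\mathbf E\operatorname{asym}_g(y_k)\to0$, uniformly over starts and over deterministic $g$ with $\|g\|_\infty\le1$.*

*Proof.* Let $Y^0$ be the part of $Y$ that comes from vertices with no fresh sample on their line from the root. It corresponds to running (1) with fresh samples replaced by zero. This leaves the mean $A$ unchanged and replaces $K_s$ by
$$K_s^0=K_s-\frac\delta{(s+1)n}\mathbf 1\mathbf 1^T.$$
Let $a_-$ and $a_+$ be the smallest and largest entries of $nK_s$. Then $K_s^0\le(1-\delta/(3a_+))K_s$ entrywise, and $\|K_s\|\ge a_-$. Hence $\|K_s^0\|\le\|K_s\|-c$, uniformly in $s$.

Since $|A_{ij}|\le(K_1^0)_{ij}$, it follows that $m<\phi(1)$. Since $\theta>\theta_c$, we also have $sm<\phi(s)$ on $(1,2]$. By continuity, $\phi(s)-sm$ is bounded away from zero on $[1,2]$. So there is $c_0>0$ such that, for each $s\le2$ with $s<\kappa$, the modified product $B^0$ satisfies
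$$\mathbf E\sum_i|(B^0_{Tn}z)(i)|^s\le C_se^{(\phi(s)-c_0)T}\sum_j|z(j)|^s\tag{12}$$
for large $n$. For $s>1$, this is Lemma 6 with $s\beta=\phi(s)-c_0$, applied to both components of $z$. For $s\le1$, it follows from subadditivity of $|\cdot|^s$ and Lemma 2(c).

Fix $\epsilon<\min(1,c_0/2)$. There is a finite set $\mathcal S\subset[0,2]\cap[0,\kappa)$ such that every real $b$ has some $s\in\mathcal S$ with
$$\phi(s)+sb\le\max(\chi(b),0)+\epsilon.$$
Indeed, $s=1$ works for very negative $b$, $s=0$ works for very large $b$, and compactness handles the rest. Take $T$ large, as in Lemma 8.

Suppose first that $z$ can be rescaled so that $\frac1n\sum_j\Psi_T(z(j))=e^{\epsilon T}$. Assign each nonzero coordinate to an exponent $s\in\mathcal S$ with
$$|z(j)|^se^{T\phi(s)}\le e^{\epsilon T}\big(\Psi_T(z(j))+1\big).$$
This splits $z$ into $|\mathcal S|$ pieces. Apply (12) and Markov's inequality to each piece. With Lemma 1(a), we obtain
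$$\mathbf P(|Y^0|>\tfrac12)\le C_\epsilon e^{(2\epsilon-c_0)T}+o(1)\le\epsilon.$$

Reverse the sign of every fresh sample that is the first fresh one on its line from the root. Given $j_0$, this preserves the law of the tree and sends $Y$ to $2Y^0-Y$. So, for a half-line $H$ with endpoint $q$,
$$\big|\mathbf P(Y\in H\mid j_0)-\mathbf P(-Y\in H\mid j_0)\big|\le\mathbf P(|Y^0|>\tfrac12\mid j_0)+\mathbf P(|Y+q|\le1\mid j_0).$$
By Lemma 8, the supremum of the left side over $H$ has mean at most $2\epsilon$.

If no such rescaling exists, then at most a fraction $e^{(\epsilon-1)T}$ of the coordinates of $z$ are nonzero. In that case (12) with $s=0$ gives $\mathbf P(Y^0\ne0)\le\epsilon$, and the sign reversal gives the same conclusion directly.

Lemma 1(c) now yields $\mathbf E\operatorname{asym}_g(B_{Tn}z)\le2\epsilon+o(1)$, uniformly in $z$ and $g$. We take $z=y_{k-Tn}$ and let $\epsilon\to0$. ∎

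*Proof of Theorem 2, part 3.* Let $y_{\mathbf c}=\sum_ac_ay_{k+an}$. We first show that
$$\varepsilon_n:=\sup_{\mathbf c}\operatorname{asym}_x(y_{\mathbf c})\to0\quad\text{in probability}.\tag{13}$$

Consider the history of $i$ over the $Jn$ steps after time $k$. The value $y_{k+an}(i)$ is the sum over the root and over the subtrees attached to it by samples from the first $a$ sweeps. So $y_{\mathbf c}(i)=\sum_v\ell_vy_k(j_v)$, where the coefficients $\ell_v$ are determined by $\mathbf c$ and by the history without its labels.

Condition on $y_k$. By Lemma 1(c), it suffices to compare
$$\mathbf E\Big[x(j_0)\mathbf 1\Big\{\sum_v\ell_vy_k(j_v)\in H\Big\}\Big],$$
taken over an independent tree, with the same expression for $-y_k$. At an arbitrarily small cost, we restrict to trees with a bounded number of vertices.

We change the signs one vertex at a time. Given all of the tree except $j_v$, let $\pi(j)/n$ be the conditional law of $j_v$. Changing the sign at $v$ alters the conditional expectation by at most $\operatorname{asym}_g(y_k)$. Here $g=x\circ\pi$ if $v$ is the root, and $g=x(j_0)\pi$ otherwise. This bound does not involve $\mathbf c$ or $H$, and $g$ is independent of $y_k$.

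Truncating $\pi$ at a level $R$ costs at most $C\,\mathbf P(\pi(j_v)>R)$ in expectation. To bound this, suppose $v$ has $d$ incident edges. Let $\bar p$ be the density of their samples $\boldsymbol\xi$, given the shape and the other labels. Bayes' rule gives $\pi\le C^d/\bar p(\boldsymbol\xi)$. For any $t,Q>0$,
$$\mathbf P\big(\bar p(\boldsymbol\xi)<t\big)\le t(2Q)^d+d\,\mathbf P(|\zeta|>Q-L).$$
So the cost vanishes as $R\to\infty$, uniformly in $n$. Lemma 9 applies to the truncated vectors, and (13) follows.

Finally, let $f$ be odd and nondecreasing, normalized so that $\frac1n\sum_if(y_{\mathbf c}(i))^2=1$. For $t>0$, the set $\{f>t\}$ is a half-line or is empty, and $\{f<-t\}$ is its reflection. At most $n/t^2$ coordinates lie in these two sets. Since $\|x\|_\infty\le C$, integrating over $t$ gives
$$\operatorname{cor}(f(y_{\mathbf c}))\le\int_0^\infty\min(\varepsilon_n,Ct^{-2})\,dt=2\sqrt{C\varepsilon_n}.\qquad∎$$

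## C Proofs of Lemmas

*Proof of Lemma 1.* Suppose the histories currently have $Z$ vertices, all with distinct labels. The next sample gives a child to any given vertex with probability $1/n$, and the new label is uniform. This agrees with the trees over a time $1/n$, up to total variation $O(Z^2/n^2)$. A label is repeated with probability at most $Z^2/n^2$. The trees have at most $n^{1/4}$ vertices whp, so summing over $Tn$ steps proves (a).

For bounded $f_i$, part (a) with $R=2$ shows that the variance of the average vanishes. Truncation then gives (b).

For (c), draw $R$ independent uniform coordinates. Given the samples, they are independent draws from the empirical distribution. By (a), they are also within total variation $o(1)$ of independent draws from the tree. We apply the Vapnik–Chervonenkis theorem to both descriptions, and let $n\to\infty$ and then $R\to\infty$. ∎

*Proof of Lemma 2.* Suppose $K$ is symmetric with $|K_{ij}|\le a_ia_j/n$ and $\frac1n\sum a_i^2\le C$. Row $i$ has Euclidean norm at most $Ca_i/\sqrt n$, so for any matrix $Q$,
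$$|(KQK)_{ij}|\le C\|Q\|a_ia_j/n.\tag{14}$$
By Taylor's theorem, $e^{tK}=I+tK+KQK$ with $\|Q\|\le t^2e^{t\|K\|}$. This proves (c).

In the same way, $(I+\eta A)^k=I+k\eta A+AQ(A)A$, where $|Q(\lambda)|\le(k\eta)^2e^{k\eta\max(\lambda,0)}$ on the spectrum of $A$. With (14), this proves (a).

If $u^Tz=0$, we may replace $Q(A)$ by $Q(A)(I-uu^T)$, which removes the top eigenvalue. A matrix with entries bounded by $h_ih_j/n$ increases $N$ by at most a constant factor. The polynomial factors in $k/n$ are absorbed because $\beta>\max(\theta\lambda_2,0)$. This proves (b). ∎

*Proof of Lemma 3.* One step increases $N(y)^s$ in expectation by at most
$$\frac{2^s}{n^3}\sum_{i,j}h_i^s\big(|y(i)|^s+\theta^sh_i^sh_j^s|y(j)|^s\big)\le\frac CnN(y)^s.$$
This gives the first claim.

The sequence $\alpha(y_l)/\Gamma_l$ is a martingale. The $s$-th moment of its increment is at most
$$\frac{(2\theta)^s}{n^{2+s}}\sum_{i,j}|x(i)|^sh_i^sh_j^s\,\mathbf E|y_l(j)|^s\le Cn^{-s}\,\mathbf EN(y_l)^s.$$
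The second claim follows from the first and the von Bahr–Esseen inequality. ∎

*Proof of Lemma 4.* A *path from $j$* is a time-ordered, possibly empty, sequence of samples with indices $(a_1,j),(a_2,a_1),\dots,(a_d,a_{d-1})$. Its end is $a_d$, or $j$ if it is empty. Its weight is the product of its factors $\theta\xi$. The entry $(B_{Tn})_{ij}$ is the sum of the weights of the paths from $j$ that end at $i$.

Let $Z$ be the number of paths from $j$. One step adds to $Z$ the number of paths ending at a uniform coordinate. So $\mathbf EZ^p$ grows by a factor of at most $1+2^p/n$ per step, and $\mathbf EZ^p\le e^{2^pT}$ for $p\ge1$.

Let $\mathcal E$ be the event that two paths have the same end. It requires a sample whose two indices are both already ends of paths. Hence $\mathbf P(\mathcal E)\le Tn\,\mathbf EZ^2/n^2=o(1)$.

Outside $\mathcal E$, each entry is a single path weight or zero. So this case contributes at most
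$$\sum_ih_i^s\big(e^{T\theta^sK_s}\big)_{ij}\le C(1+T)^2e^{T\theta^s\|K_s\|}h_j^s$$
to $\sum_ih_i^s\,\mathbf E|(B_{Tn})_{ij}|^s$, by Lemma 2(c).

On $\mathcal E$, give a path the envelope weight $\bar w=h_j\prod_{t=1}^d\theta h_{a_t}^2$. Counting paths gives $\mathbf E\sum\bar w^r\le h_j^re^{T\theta^rL}$. Given the indices, the sum to be bounded has mean at most
$$Z^{s-1}\sum\bar w^s\le Z^s\Big(\sum\bar w^r\Big)^{s/r}.$$
By Hölder's inequality, the contribution of $\mathcal E$ is at most
$$\mathbf E\big[Z^{sr/(r-s)};\mathcal E\big]^{1-s/r}\,C_Th_j^s=o(1)h_j^s.\qquad∎$$

*Proof of Lemma 5.* For $(a,b)\ne(0,0)$ and $\epsilon\le\frac12$,
$$\mathbf P\big(|a+\theta\xi_{ij}b|\le\epsilon\max(|a|,|b|)\big)\le C\sqrt\epsilon.\tag{15}$$
If $|b|\ge\sqrt\epsilon|a|$, this follows from the density bound. Otherwise the event forces $|\theta\xi_{ij}|\ge1/(2\sqrt\epsilon)$, and Markov's inequality applies.

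Let $t=\lceil\log^2n\rceil$, and let $j$ maximize $|z(j)|$. During the first $tn$ steps, each of the following holds whp.

- Every updated coordinate is, in absolute value, at least $n^{-4}$ times the larger of its two inputs. This follows from (15).
- No coordinate is updated more than $2t$ times, by Chernoff's bound.
- No path from $j$ has length $3t$, since the expected number is at most $t^{3t}/(3t)!$.
- Every coordinate is the end of a path from $j$, since the expected time for this is $\sum_{a=1}^{n-1}n^2/(a(n-a))=O(n\log n)$.

Following a path from $j$ involves at most $6t^2$ updates. So every coordinate of $z'=B_{tn}z$ has absolute value at least $n^{-24t^2}\|z\|_\infty$.

A transposed product has the same law as a product. So the corresponding bound holds for the image $v'$ of $v$ under the transpose of the last $tn$ updates. If the middle sample is $(a,b,\xi)$, then
$$v^TB_{k_0}z=v'^Tz'+\theta\xi\,v'(a)z'(b).$$
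One more use of (15) bounds this below, in absolute value and whp, by $e^{-O(\log^5n)}\|v\|_\infty\|z\|_\infty$. ∎
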